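\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator*{\Ex}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\id}{\mathds{1}}
\newcommand{\stabn}{\mathrm{Stab}(n)}
\newcommand{\Fstab}{F_{\mathrm{Stab}}}
\newcommand{\cB}{\mathcal{B}}

\title{Single-copy stabilizer testing without the Clifford commutant}
\author{Claude}
\date{Autonomous unpublished manuscript}

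\begin{document}
\maketitle

\begin{abstract}
\noindent Hinsche and Helsen proved that an algorithm measuring one copy at a
time can test $n$-qubit stabilizer states with $O(n)$ copies, and that it needs
$\Omega(\sqrt n)$. We give short, elementary proofs of both statements.

Our main contribution is the proof of the lower bound, which shows that $n-11$
copies are necessary. It consists of a hybrid argument, one application of the
Cauchy--Schwarz inequality, and the fact that $\sum_{i=1}^r v_iv_i^T$ has rank
$r$ when $v_1,\dots,v_r$ are linearly independent. It uses neither the Clifford
commutant, nor the binary orthogonal group, nor a separate lower bound for purity
testing. For the upper bound, we streamline an adaptive algorithm of Bittel,
Eisert, Gong, Mele and Schatzki.
\end{abstract}

\tableofcontents

\section{Introduction}

Stabilizer states can be recognized from a number of copies that is independent
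of the number of qubits, provided that pairs of copies can be measured
jointly~\cite{GNW21}. A device without quantum memory cannot do this. It has to
measure each copy before the next one arrives, although it may adapt its
measurements to what it has seen. Such algorithms are called
\emph{single-copy} algorithms. Hinsche and Helsen~\cite{HH25} asked how many
copies they need for the following task.

\begin{definition}[Stabilizer testing]
Let $\stabn$ be the set of pure $n$-qubit stabilizer states, and put
$\Fstab(\psi):=\max_{\ket S\in\stabn}|\braket{S|\psi}|^2$. A \emph{stabilizer
tester with accuracy $\epsilon$} receives copies of a pure state $\ket\psi$. With
probability at least $2/3$, it must accept if $\Fstab(\psi)=1$ and reject if
$\Fstab(\psi)\le1-\epsilon$.
\end{definition}

Their answer has two halves: $O(n/\epsilon^2)$ copies suffice when
$\epsilon>3\cdot2^{-n}$, and $\Omega(\sqrt n)$ copies are necessary when
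$0<\epsilon<1-n^2/2^n$ \cite[Theorems 3.1 and 4.1]{HH25}. The upper bound has
since been improved to $O(n+1/\epsilon)$ by a short argument~\cite{BEGMS26}, and
the lower bound to $\Omega(n)$ by a long one~\cite{AS26}. Akresh and
Beckey~\cite{AB26} raised the question of a simpler proof of the lower bound.

\subsection{Results}

We reprove both halves from textbook facts, in stronger form and on the full
range of parameters. The precise statements are Theorems~\ref{thm:upper}
and~\ref{thm:lower}.

\begin{infthm}[Upper bound]
Single-copy stabilizer testing is possible with $O(n+1/\epsilon)$ copies and, for
fixed $\epsilon$, in time $O(n^3)$.
\end{infthm}

\begin{infthm}[Lower bound]
Every single-copy stabilizer tester, adaptive or not, uses at least $n-11$
copies.
\end{infthm}

The new idea is in the lower bound. Table~\ref{tab:comparison} compares its
ingredients with those of the earlier proofs. For the upper bound, both the
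statement and the strategy are due to~\cite{BEGMS26}, and we only simplify the
update rule and its analysis.

\begin{table}[h]
\small\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|p{6.6cm}|p{3.5cm}|}
\hline
 & \textbf{Bound} & \textbf{Stabilizer vs.\ maximally mixed}
 & \textbf{Haar vs.\ mixed}\\ \hline
\cite{HH25} & $\Omega(\sqrt n)$
 & Clifford commutant, its Gram matrix, spectra of partial transposes
 & imported from \cite{Har23}\\ \hline
\cite{AS26} & $\Omega(n)$
 & approximate moment formula, counting in the orthogonal group, norms of partial
   contractions
 & separate counting argument\\ \hline
Here & $n-11$ & Cauchy--Schwarz, rank of $\sum_iv_iv_i^T$
 & immediate consequence\\ \hline
\end{tabular}
\caption{Ingredients of the three proofs of the lower bound.}
\label{tab:comparison}
\end{table}

\subsection{Technical overview}

\paragraph{Upper bound:}
Suppose that two computational basis measurements of a stabilizer state return
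$x\ne y$. Rotate the state by $e^{i\pi P/4}$, where $P$ is a random Pauli operator
taking $\ket x$ to a multiple of $\ket y$. This never enlarges the support of the
state, and it halves the support with probability $1/2$. After $O(n)$ rounds we
are left with a basis state. A state far from $\stabn$ stays far from every basis
state, and repeated measurement detects the difference.

\paragraph{Lower bound:}
We show that the random stabilizer state
$\ket{\psi_A}\propto\sum_x(-1)^{x^TAx}\ket x$ looks maximally mixed. By replacing
the copies with maximally mixed states from first to last, this reduces to one
claim: the outcome of measuring one copy is nearly independent of $m$ further
copies, even if those are kept in quantum form.

The reason is visible in the Fourier expansion with respect to $A$, whose
frequencies are binary matrices. The vector $\ket{\psi_A}^{\otimes m}$ contains
only the frequencies $z_1z_1^T+\dots+z_mz_m^T$, which have rank at most $m$.
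Conditioning on a measurement outcome reweights $A$ by a function whose nonzero
frequencies have the form $xx^T+yy^T$. Adding such a matrix almost always pushes
the rank above $m$, where there is nothing to interfere with. Cauchy--Schwarz
turns this observation into a trace-norm bound.

\subsection{Related work}

\paragraph{Lower bounds for stabilizer testing:}
Comparing both stabilizer states and Haar random states with the maximally mixed
state is the plan of~\cite{HH25}. The work closest to ours is that of Arunachalam
and Schatzki~\cite{AS26}, who also allow $k$ qubits of memory. They use the same
states $\ket{\psi_A}$, which appeared earlier in lower bounds for
learning~\cite{ABDY23}. They also peel off the first copy, bound the rest of the
protocol by a trace norm, and recurse. The difference lies in the trace-norm
estimate, which is the hard part. They approximate the moments of the ensemble by
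a sum over binary orthogonal matrices $O$, count these matrices according to
$\rank(I+O)$, and control the interference between them after a partial
contraction. Our Lemma~\ref{lem:one-copy} replaces all three steps. It also
improves the cost of a round from $O(2^{(3t+k-n)/2})$ to $O(2^{(t+k-n)/2})$; see
Remark~\ref{rem:memory} for $k>0$.

\paragraph{Hybrid arguments and Fourier expansions:}
Replacing one copy at a time is a standard device, used for purity and product
testing in~\cite{AB26}. Expanding copies of a phase state in characters is
familiar from the analysis of pretty good measurements~\cite{BCvD05}; see
\cite{CCLW26} for such an analysis of quadratic phase states. Keeping track of the
frequencies that an algorithm can reach is also the idea behind compressed
oracles~\cite{Zha19}.

\paragraph{Single-copy algorithms:}
The tester of~\cite{HH25} is non-adaptive and is built on computational
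difference sampling~\cite{GIKL23}. Adaptive testers with $O(n/\epsilon)$ and
$O(n+1/\epsilon)$ copies were given in~\cite{AS26} and~\cite{BEGMS26},
respectively. Ours is adaptive, and takes from~\cite{BEGMS26} the idea of using
the difference of two outcomes to enlarge the group of diagonal stabilizers. A
single Pauli rotation replaces their pivot, CNOT circuit and local correction.
A one-line contraction replaces their tail bound for sums of geometric variables.

\subsection{Open Problems}
\begin{enumerate}
\item \textbf{The leading constant:} For fixed $\epsilon$, do $(1+o(1))n$ copies
suffice for single-copy stabilizer testing?
\item \textbf{PPT measurements:} Our main argument uses the order in which the
copies are measured. For the larger class of positive partial transpose (PPT)
measurements, Appendix~\ref{app:ppt} gives a short proof of the
$\Omega(\sqrt n)$ bound of~\cite{HH25}. Does a linear bound hold for this class?
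\end{enumerate}

\section{Preliminaries}

Throughout, $d=2^n$ and $\psi=\ket\psi\!\bra\psi$. Elements of $\F^n$ are column
vectors, and ranks of binary matrices are taken over $\F$. The trace norm is
$\|\cdot\|_1$ and the Euclidean (Frobenius) norm is $\|\cdot\|_2$.

\subsection{Pauli operators and stabilizer states}

For $a,b\in\F^n$, let $P_{a,b}=i^{a\cdot b}X^aZ^b$. This Hermitian operator maps
$\ket x$ to a multiple of $\ket{x+a}$. It commutes with $P_{a',b'}$ if
$a\cdot b'+a'\cdot b=0$, and anticommutes with it otherwise. A stabilizer state
has the form
\begin{equation}\label{eq:stab}
\phi=\frac1d\sum_{Q\in G}Q,
\end{equation}
where $G$, its stabilizer group, is an abelian group of $d$ operators
$\pm P_{a,b}$ not containing $-\id$. A Clifford unitary permutes the operators
$\pm P_{a,b}$ by conjugation, and hence permutes $\stabn$. The number of
stabilizer states is $2^n\prod_{i=1}^n(2^i+1)\le2^{(n^2+5n)/2}$~\cite{AG04}. As
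in~\cite{HH25}, this count shows that most states are far from $\stabn$.

\begin{fact}\label{fact:haar}
Let $n\ge2$ and $0<\epsilon\le1-n^2/d$. A Haar random state satisfies
$\Fstab(\psi)>1-\epsilon$ with probability at most $2^{(5n-n^2)/2}$.
\end{fact}
\begin{proof}
The fidelity with a fixed state has the $\mathrm{Beta}(1,d-1)$ distribution, so
it exceeds $1-\epsilon$ with probability
$\epsilon^{d-1}\le e^{-n^2(1-1/d)}\le2^{-n^2}$. Take a union bound over $\stabn$.
\end{proof}

\subsection{Single-copy algorithms}

A single-copy algorithm with $t$ copies has $t$ rounds. In each round it measures
a fresh copy with an arbitrary POVM, which may depend on all earlier outcomes. At
the end it accepts or rejects. Internal randomness can be included in the
outcomes. We write sums over outcomes; for continuous POVMs these are integrals.
The probability of accepting $t$ copies of $\rho$ is denoted by $\acc(\rho)$.

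\section{A single-copy algorithm for stabilizer testing}

This section establishes the first half of the result.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\ge1$, $0<\epsilon<1$ and $0<\delta\le1/3$. There is a single-copy
stabilizer tester with accuracy $\epsilon$ and error probability at most $\delta$
that uses $O(n+\epsilon^{-1}\log(1/\delta))$ copies. For fixed $\delta$, it runs
in time $O(n^3+n^2/\epsilon)$.
\end{theorem}

For comparison, the time $O(n^3)$ stated in~\cite{HH25} is the cost of each of
the $O(1/\epsilon^2)$ repetitions of their procedure. We analyze one round of the
algorithm in Section~\ref{ssec:round} and assemble the tester in
Section~\ref{ssec:tester}.

\subsection{Random Pauli rotations}\label{ssec:round}

For $P=P_{a,b}$, let $V_P=e^{i\pi P/4}=(\id+iP)/\sqrt2$. Conjugation by $V_P$
fixes a Pauli operator $Q$ that commutes with $P$, and sends one that
anticommutes with $P$ to $iPQ$. In particular, $V_P$ is a Clifford unitary. The
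algorithm maintains a Clifford circuit $C$, initially empty. One \emph{round} is
the following:
\begin{enumerate}
\item Measure two copies of $C\ket\psi$, one after the other, in the
computational basis. Call the outcomes $x$ and $y$.
\item Draw $b\in\F^n$ uniformly, and replace $C$ by $V_PC$, where $P=P_{x+y,b}$.
\end{enumerate}
For a stabilizer state $\phi$ with group $G$, let $D\subseteq G$ be the subgroup
of diagonal operators, and put $N(\phi)=d/|D|$. This is an integer between $1$
and $d$. If it equals $1$, then $\phi$ is diagonal by~\eqref{eq:stab}, so it is a
basis state.

\begin{lemma}[Progress in one round]\label{lem:round}
If a round changes $C\ket\psi$ from a stabilizer state $\ket\phi$ to
$\ket{\phi'}$, then $\Ex[N(\phi')-1]\le\frac34(N(\phi)-1)$.
\end{lemma}
\begin{proof}
Fix the outcomes and put $a=x+y$. Both outcomes have nonzero amplitude, so
$\bra x\phi\ket y\ne0$. By~\eqref{eq:stab}, $G$ therefore contains some
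$Q=\pm P_{a,c}$. The elements of $D$ are diagonal and commute with $Q$, so they
commute with $X^a$ and hence with $P$. Conjugation by $V_P$ thus fixes $D$
pointwise, and $N(\phi')\le N(\phi)$.

If $a\ne0$, then $P$ anticommutes with $Q$ with probability $1/2$ over $b$. In
that case $Q\notin D$ is sent to the diagonal operator $iPQ$. The diagonal
subgroup then grows strictly, so $N(\phi')\le N(\phi)/2$.

Write $N=N(\phi)$. By~\eqref{eq:stab}, no outcome has probability above
$|D|/d=1/N$, so $\Pr[a\ne0]\ge1-1/N$. The expected decrease of $N$ is therefore
at least $(1-\frac1N)\cdot\frac12\cdot\frac N2=\frac{N-1}4$.
\end{proof}

\subsection{The tester}\label{ssec:tester}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run $T=\lceil3n+4\ln(1/\delta)\rceil$ rounds. Then measure $L+1$ further copies
of $C\ket\psi$ in the computational basis, where
$L=\lceil\epsilon^{-1}\ln(1/\delta)\rceil$, and accept if all these outcomes
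agree.

If $\ket\psi\in\stabn$, then by Lemma~\ref{lem:round} and Markov's inequality,
$C\ket\psi$ is a basis state except with probability $2^n(3/4)^T\le\delta$. If
$\Fstab(\psi)\le1-\epsilon$, then every outcome $x$ has probability at most
$1-\epsilon$, because $C^\dagger\ket x\in\stabn$. The tester then accepts with
probability at most $(1-\epsilon)^L\le\delta$.

The tester uses $2T+L+1$ copies. Each $V_P$ takes $O(n)$ gates: for $P\ne\id$,
conjugate $P$ to a single $Z$ with one-qubit Cliffords and CNOTs, rotate, and
undo the conjugation. So each copy takes time $O(nT)$.
\end{proof}

\section{A lower bound for single-copy stabilizer testing}

We turn to the second half.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\epsilon\le1-n^2/2^n$. Every single-copy stabilizer tester with accuracy
$\epsilon$ uses $t\ge n-11$ copies.
\end{theorem}

Section~\ref{ssec:reduction} reduces the theorem to a comparison with the
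maximally mixed state. Section~\ref{ssec:hybrid} reduces that comparison to a
lemma about a single measurement, and Section~\ref{ssec:one-copy} proves the
lemma.

\subsection{Reduction to distinguishing phase states from the maximally mixed
state}\label{ssec:reduction}

Let $A\in\F^{n\times n}$ be uniformly random, and define
\begin{equation}
\ket{\psi_A}=\frac1{\sqrt d}\sum_{x\in\F^n}(-1)^{x^TAx}\ket x .
\end{equation}
This is a stabilizer state, since it is obtained from $\ket+^{\otimes n}$ by $Z$
and controlled-$Z$ gates.

\begin{theorem}[Bound on the bias]\label{thm:bias}
Every single-copy algorithm with $t$ copies satisfies
\begin{equation}\label{eq:bias}
\Big|\Ex_A\acc(\psi_A)-\acc(\id/d)\Big|\le7\cdot2^{(t-n)/2}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower} from Theorem~\ref{thm:bias}]
We may assume $n\ge12$. Applying a fixed unitary $U$ to each copy before running
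the tester gives another single-copy algorithm, and $U$ leaves $\id/d$ unchanged.
So~\eqref{eq:bias} also holds with $U\psi_AU^\dagger$ in place of $\psi_A$.
Averaging over Haar random $U$, it holds for a Haar random state as well.

The tester accepts $\psi_A$ with probability at least $2/3$. By
Fact~\ref{fact:haar}, it accepts a Haar random state with probability at most
$1/3+1/12$. The triangle inequality gives $1/4\le14\cdot2^{(t-n)/2}$. Hence
$2^{(n-t)/2}\le56<2^6$, that is, $n-t<12$.
\end{proof}

Taking $U$ to be a random Clifford unitary shows that~\eqref{eq:bias} also holds
for uniformly random stabilizer states, the ensemble used in~\cite{HH25}.

\subsection{Bounding the bias via a hybrid argument}\label{ssec:hybrid}

For a density matrix $\sigma$, put $f_\sigma(A)=d\tr(\sigma\psi_A)-1$. For a POVM
element proportional to $\sigma$, this is the relative change in its probability
when $\id/d$ is replaced by $\psi_A$.

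\begin{lemma}[Measuring one copy]\label{lem:one-copy}
For every $n$-qubit density matrix $\sigma$ and every $m\ge0$,
\begin{equation}
\Big\|\Ex_A\big[f_\sigma(A)\,\psi_A^{\otimes m}\big]\Big\|_1\le2^{(m+3-n)/2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bias} from Lemma~\ref{lem:one-copy}]
Let $h_j$ be the acceptance probability, averaged over $A$, when the first $j$
copies are $\id/d$ and the last $t-j$ are $\psi_A$. We must bound $|h_0-h_t|$.

In the experiments defining $h_{j-1}$ and $h_j$, the first $j-1$ outcomes have
the same distribution and are independent of $A$. Condition on them, so that $A$
is still uniform. Write the POVM of round $j$ as $\{d\,w_s\sigma_s\}_s$, with
density matrices $\sigma_s$ and weights $w_s\ge0$. Taking traces gives
$\sum_sw_s=1$. Outcome $s$ has probability $w_s$ on $\id/d$ and
$w_s(1+f_{\sigma_s}(A))$ on $\psi_A$. After this outcome, acceptance by the rest
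of the algorithm is described by an operator $0\preceq M_s\preceq\id$ on the last
$t-j$ copies. The two conditional acceptance probabilities thus differ by
\begin{equation}
\sum_sw_s\tr\Big(M_s\Ex_A\big[f_{\sigma_s}(A)\,\psi_A^{\otimes(t-j)}\big]\Big).
\end{equation}
Lemma~\ref{lem:one-copy} now gives $|h_{j-1}-h_j|\le2^{(t-j+3-n)/2}$. Summing
over $j$,
\[
|h_0-h_t|\le\frac{2^{3/2}}{\sqrt2-1}\,2^{(t-n)/2}\le7\cdot2^{(t-n)/2}.\qedhere
\]
\end{proof}

\subsection{Measuring one copy}\label{ssec:one-copy}

For $B\in\F^{n\times n}$, let $\chi_B(A)=(-1)^{\sum_{i,j}A_{ij}B_{ij}}$. These
characters satisfy $\chi_B\chi_{B'}=\chi_{B+B'}$, and $\Ex_A\chi_B(A)=0$ unless
$B=0$. Note that $(-1)^{x^TAx}=\chi_{xx^T}(A)$.

\begin{proof}[Proof of Lemma~\ref{lem:one-copy}]
\emph{The measured copy.} Since $\tr\sigma=1$, we have
$f_\sigma=\sum_{x\ne y}\sigma_{xy}\,\chi_{xx^T+yy^T}$. The matrix $W=xx^T+yy^T$
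determines the pair $\{x,y\}$: its diagonal is $x+y\ne0$, and any column whose
diagonal entry is $1$ equals $x$ or $y$. Put $c_W=2\operatorname{Re}\sigma_{xy}$
for these matrices and $c_W=0$ for all others. Then
\begin{equation}\label{eq:f}
f_\sigma=\sum_Wc_W\chi_W,\qquad
\sum_Wc_W^2\le2\sum_{x\ne y}|\sigma_{xy}|^2\le2\tr(\sigma^2)\le2 .
\end{equation}

\emph{The other copies.} Let $p$ be the distribution of $B=\sum_{i=1}^mz_iz_i^T$
for independent uniform $z_1,\dots,z_m\in\F^n$, and let $\cB$ be its support. For
$B\in\cB$, let $\ket B$ be the normalized uniform superposition of the tuples
$(z_1,\dots,z_m)$ that give $B$. These vectors are orthonormal, and
\begin{equation}
\ket{\psi_A}^{\otimes m}=\sum_{B\in\cB}\sqrt{p(B)}\,\chi_B(A)\ket B .
\end{equation}
The operator to be bounded is therefore
\begin{equation}\label{eq:delta}
\Delta:=\Ex_A\big[f_\sigma(A)\,\psi_A^{\otimes m}\big]
=\sum_{B',B\in\cB}\sqrt{p(B')p(B)}\;c_{B+B'}\ket{B'}\!\bra B .
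\end{equation}

\emph{Cauchy--Schwarz.} By the triangle inequality, the trace norm of a matrix is
at most the sum of the Euclidean norms of its rows. Using this, then
Cauchy--Schwarz with $\sum_{B'}p(B')=1$, and finally substituting $W=B+B'$, we
get
\begin{align}
\|\Delta\|_1
&\le\sum_{B'\in\cB}\sqrt{p(B')}\,
   \Big(\sum_{B\in\cB}p(B)\,c_{B+B'}^2\Big)^{1/2}\notag\\
&\le\Big(\sum_{B',B\in\cB}p(B)\,c_{B+B'}^2\Big)^{1/2}
=\Big(\sum_Wc_W^2\Pr_{B\sim p}[B+W\in\cB]\Big)^{1/2}.\label{eq:cs}
\end{align}

\emph{Rank.} Fix $W=xx^T+yy^T$ with $x\ne y$. The probability that some $z_i$
lies in the span of $x,y,z_1,\dots,z_{i-1}$ is at most
$\sum_{i=1}^m2^{i+1-n}\le2^{m+2-n}$. Suppose that this does not happen. Two
distinct nonzero vectors over $\F$ are linearly independent, so the $z_i$ and the
nonzero members of $\{x,y\}$ form $r\ge m+1$ linearly independent vectors. Let
$H$ be the $n\times r$ matrix with these columns. Then $B+W=HH^T$ has rank $r$,
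because $H$ is injective and $H^T$ is surjective. Every matrix in $\cB$ has rank
at most $m$, so $B+W\notin\cB$. Hence
\begin{equation}\label{eq:rank}
\Pr_{B\sim p}[B+W\in\cB]\le2^{m+2-n}.
\end{equation}
Inserting~\eqref{eq:f} and~\eqref{eq:rank} into~\eqref{eq:cs} gives
$\|\Delta\|_1\le2^{(m+3-n)/2}$.
\end{proof}

The proof of Theorem~\ref{thm:lower} is now complete. The following remark and
the appendix are not needed for it.

\begin{remark}[Limited quantum memory]\label{rem:memory}
Suppose that the algorithm may carry $k$ qubits from each round to the next, as
in~\cite{AS26}. In the hybrid argument, the memory entering round $j$ is
independent of $A$. That round therefore acts on the fresh copy by Kraus
operators $\sqrt{d\,w_s}\,K_s\colon\mathbb C^d\to\mathbb C^{2^k}$, with
$\|K_s\|_2=1$ and $\sum_sw_s=1$. The function $f_\sigma$ becomes the matrix
$K(d\psi_A-\id)K^\dagger$. Its coefficients
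$c_W=K(\ket x\!\bra y+\ket y\!\bra x)K^\dagger$ satisfy
$\|c_W\|_2\le2\|K\ket x\|_2\|K\ket y\|_2$, so again $\sum_W\|c_W\|_2^2\le2$.
In~\eqref{eq:delta} there are now $2^k$ rows for each $B'$, which costs a factor
$2^{k/2}$ in~\eqref{eq:cs}. Nothing else changes, and we obtain $t\ge n-k-11$.
This recovers the $\Omega(n-k)$ bound of~\cite{AS26}.
\end{remark}

\appendix
\section{Appendix: PPT measurements}\label{app:ppt}

On the way to their lower bound, Hinsche and Helsen treat every acceptance
operator $M$ on $t$ copies that is \emph{PPT}. This means that
$0\preceq M^{\Gamma_J}\preceq\id$ for all $J\subseteq\{1,\dots,t\}$, where
$\Gamma_J$ transposes the copies in $J$. Their $\Omega(\sqrt n)$ bound for this
class also has a short proof without the commutant. We combine the moment
approximation of~\cite{AS26} with the use of singular principal submatrices
from~\cite{HH25}, and prove the weak forms of both that are needed.

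\begin{proposition}
Let $\rho=\Ex_A\psi_A^{\otimes t}$. If $M$ is PPT, then
$|\tr(M\rho)-d^{-t}\tr M|\le2^{t^2+t+2-n/2}$.
\end{proposition}

The PPT condition is invariant under conjugation by $U^{\otimes t}$. The argument
of Section~\ref{ssec:reduction} therefore gives $t=\Omega(\sqrt n)$ for PPT
testers.

\begin{proof}
Label the basis vectors of $t$ copies by matrices $H\in\F^{n\times t}$. The entry
$\bra{H'}\rho\ket H$ is $d^{-t}$ if $H'H'^T=HH^T$, and zero otherwise. If $H$ has
rank $t$, this equation forces $H'$ to have the same column space as $H$, so it
is equivalent to $H'=HO$ for a unique $O$ with $OO^T=I$. Put
$R(O)=\sum_H\ket{HO}\!\bra H$. Then $\rho$ and $d^{-t}\sum_OR(O)$ agree on the
span of the labels of rank $t$, and both preserve this span. The other labels
make up a fraction at most $2^{t-n}$ of all labels. On their span, the positive
operator $\rho$ and each $d^{-t}R(O)$ have trace norm at most $2^{t-n}$. Thus
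\begin{equation}\label{eq:moment}
\Big\|\rho-d^{-t}\sum_{O:\,OO^T=I}R(O)\Big\|_1\le(2^{t^2}+1)\,2^{t-n}.
\end{equation}

Next, every orthogonal $O\ne I$ has a singular principal submatrix $O_{J,J}$.
This is clear if a diagonal entry vanishes. Otherwise, draw an arc $i\to j$
whenever $i\ne j$ and $O_{ij}=1$. If there were no directed cycle, $O$ would be
triangular after relabeling, and $O^{-1}=O^T$ would force $O=I$. So let $J$ be
the vertex set of a shortest directed cycle. The cycle has no chords, so each row
of $O_{J,J}$ contains exactly two ones, and the all-ones vector is in its kernel.

The operator $R(O)^{\Gamma_J}$ has $d^t$ nonzero entries, all equal to $1$. They
lie in the columns labeled $HO'$, where $O'$ has the columns of $O$ inside $J$
and those of $I$ outside $J$. Since $\det O'=\det O_{J,J}=0$, there are at most
$d^{t-1}$ such labels. So $R(O)^{\Gamma_J}$, as a complex matrix, has rank at
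most $d^{t-1}$ and Frobenius norm $d^{t/2}$. It follows that
\[
|\tr(MR(O))|=\big|\tr\big(M^{\Gamma_J}R(O)^{\Gamma_J}\big)\big|
\le\|R(O)^{\Gamma_J}\|_1\le d^{t-1/2}.
\]
Summing over $O\ne I$ and using~\eqref{eq:moment} and $R(I)=\id$ bounds the bias
by $(2^{t^2}+1)2^{t-n}+2^{t^2-n/2}\le2^{t^2+t+2-n/2}$.
\end{proof}

\end{document}
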